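# Box-constrained deblurring with a fixed out-of-focus blur is P-hard for small regularization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Newton-type methods for box-constrained Tikhonov deblurring can be accelerated. Fix a finitely supported symmetric blur with rational weights whose transfer function vanishes along a curved arc. Every uniform out-of-focus blur of integer radius is of this kind. Allow the parameter λ to be as small as $n^{-\gamma}$, where $n$ is the number of pixels and $\gamma>0$ is any constant. We prove that it is then P-hard to approximate the solution within a root-mean-square error of 20 gray levels out of 255. Hence, unless P = NC, no method with highly parallel iterations reaches this accuracy on all data in polylogarithmically many Newton steps. On our examples the noise tends to zero and the constrained solution approaches the true image, while the projected unconstrained solution approaches flat gray.

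**Keywords:** Bound-constrained least squares; Image deblurring; Newton method; Active set identification; P-completeness

## 1. Introduction

Suppose that a blurred image $b$ with $n=m^2$ pixels is restored by solving

$$\min_{0\le x\le 255} q(x),\qquad q(x)=\tfrac12\|Ax-b\|^2+\tfrac12\lambda^2\|Bx\|^2. \tag{1}$$

Here $A$ is the blur and $B$ the discrete gradient, both with Neumann boundary conditions, and $0<\lambda\le1$. We denote the solution by $x^*$ and write $\operatorname{rms}(v)=\|v\|/\sqrt n$.

A cheap substitute for $x^*$ is the projection $x^{\rm proj}$ of the unconstrained minimizer onto the box. It costs one linear system. Morini, Porcelli and Chan [1] found that $x^*$ can be better by several decibels. Building on [2], they designed a reduced Newton method and proved that, near $x^*$, it identifies the active set and converges quadratically. For the out-of-focus blur of radius 3 they needed four to six Newton steps. One may therefore hope that a better starting point, active set rule or globalization would guarantee a small number of steps for every observed image.

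In this paper we show that this is impossible unless $\mathsf P=\mathsf{NC}$, that is, unless every polynomial-time computation can be done in polylogarithmic parallel time. The result holds for each fixed blur, as specified in Section 2, whose transfer function vanishes on a curved arc. It requires that λ may be as small as $n^{-\gamma}$ for some $\gamma>0$. It already applies to the tolerance $\operatorname{rms}(x-x^*)\le20$. This corresponds to a peak signal-to-noise ratio of about 22.1 dB, lower than any value in the tables of [1]. Moreover, on our examples $x^*$ is an asymptotically exact restoration, so what is hard to compute is the true image itself.

Slow behavior is known for particular algorithms, such as homotopy methods [3] and primal-dual active set methods [4]. Results that cover all parallel algorithms include the P-completeness of linear programming [5], of its approximation [6], and of Markov decision processes [7]. In those reductions the matrix carries the computation. Some structured problems are known to be as hard as general ones, notably three-way transportation programs [8] and truss and related linear systems [9]. Closest to our setting, two-dimensional deconvolution is NP-hard when the pixels must be binary [10]. We know of no earlier hardness result for the convex problem (1) with a prescribed blur. The difficulty is that we can design neither the matrix nor the bounds, and that a constant error per pixel is allowed.

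We use two ideas from elsewhere. Bounds can recover frequencies that a blur has removed; see for example [11]. Also, the interactive proofs of Goldwasser, Kalai and Rothblum [12], read as Markov decision processes in the usual way [13], turn a computation into linear inequalities that tolerate small errors. Our contribution is to realize such inequalities by waves whose frequencies lie along the zero curve of the blur.

Section 2 recalls the method of [1] and fixes the model. The images are constructed in Section 3 and analyzed in Section 4. Section 5 derives the lower bound, Section 6 treats out-of-focus blurs, and Section 7 concludes.

## 2. The reduced Newton method and its parallel cost

Pixels are indexed by $p\in\{1,\dots,m\}^2$. A *blur* is a finitely supported family of rational weights $a_v\ge0$, $v\in\mathbb Z^2$, with sum one, which is even in each coordinate of $v$. The blur is fixed throughout, and the positive constants $c,C$ may depend on it. Put $e(t)=\exp(2\pi\mathrm it)$ and

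$$\hat a(\xi)=\sum_v a_v\,e(\xi\cdot v),\qquad \Lambda(\xi)=4\sin^2\pi\xi^{(1)}+4\sin^2\pi\xi^{(2)}.$$

The transfer function $\hat a$ is real and even. The cosine transform diagonalizes the symmetric matrices $A$ and $B^TB$, and their eigenvalues are samples of $\hat a$ and $\Lambda$ at common points [14]. Since $\hat a(0)=1$,

$$\|A\|\le1,\qquad \|B\|^2\le8,\qquad A^TA+B^TB\succeq cI. \tag{2}$$

We shall also use that $A$ and $B^TB$ multiply the wave $p\mapsto e(\xi\cdot p)$ by $\hat a(\xi)$ and $\Lambda(\xi)$, up to bounded errors at $O(m)$ pixels near the border.

**Assumption 2.1.** The function $\hat a$ vanishes on a regular analytic arc that is not contained in a straight line.

An iteration of the method in [1] declares active those pixels that are close to a bound and moves them toward it. The rest of the step solves a linear system, whose matrix is a principal submatrix of $A^TA+\lambda^2B^TB$ plus a nonnegative diagonal matrix. A Cauchy step is the fallback.

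Recall that $\mathsf{NC}$ consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth [15]. We call a method *parallel* if its state has polynomial bit length and both its initialization and its iteration are computable in $\mathsf{NC}$. Rational linear systems can be solved in $\mathsf{NC}$ [15,16]. Thus the methods of [1,2], with direct solves and iterates rounded to polynomially many bits, are parallel. A parallel method may solve polynomially many systems of any form in each iteration.

There are two easy cases. By (2), the projected gradient iteration with step $1/9$ contracts by a factor $1-c\lambda^2$, so it reaches $\operatorname{rms}(x-x^*)\le1$ in $O(\lambda^{-2})$ steps. If $\hat a$ has no zero, it needs $O(1)$ steps for all λ. A lower bound at this accuracy therefore needs both small λ and zeros of $\hat a$.

## 3. A family of hard images

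We start from a system of $N$ inequalities in $N$ unknowns,

$$\sum_{\ell=1}^3\sigma_{i\ell}\,y_{j(i,\ell)}\ge t_i,\qquad i=1,\dots,N, \tag{3}$$

where $\sigma_{i\ell}=\pm1$ and $t_i\in\{-1,0,1\}$. An unknown may be repeated in a row. We call $y$ a *strict solution* if $\|y\|_\infty\le5/4$ and every row has slack at least $1/N$. We call it an *approximate solution* if no row is violated by more than $1/N$. We always assume that $N$ is sufficiently large.

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|t|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$, and let

$$\mathcal R=\{(\pm1,l,0,0):l\in\mathbb Z\}\cup\{(0,0,\pm1,l):l\in\mathbb Z\}.$$

The integer $\nu\ge8$ below depends only on the blur and is supplied by Lemma 4.2.

**Construction 3.1.**

1. *Parameters.* Set $\delta=N^{-2}$, $K=N^6$, $\mu=K^{-\nu}$ and $\lambda=K^2\mu$. Take any integer $m\ge\mu^{-2}$.

2. *Frequencies.* Find a $2\times4$ matrix $\Xi=(\xi_1,\xi_2,\xi_3,\xi_4)$ with entries in $K^{-\nu-2}\mathbb Z$ such that, for all $k\in\mathbb Z^4$ with $\|k\|_\infty\le K$,
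$$|\hat a(\Xi k)|\le\mu\ \text{ if }k\in\mathcal R,\qquad |\hat a(\Xi k)|\ge K^7\mu\ \text{ if }k\notin\mathcal R. \tag{4}$$
Give pixel $p$ the phase $\theta(p)=\Xi^Tp\in\mathbb T^4$, and set $\varphi_p=\cos(2\pi\xi_3\cdot p)$.

3. *Arcs.* Let $I_i=[6(i-1)\delta,6i\delta)$ for $i\le N$. Let $J_j=I_j$ for $j<N$ and $J_N=[6(N-1)\delta,1)$. For an arc $J$, let $J'$ and $J''$ be the closed arcs obtained by shortening it at both ends by $\delta$ and $2\delta$, respectively.

4. *Boxes.* Choose $\beta_{i\ell}\in\{0,1/2\}$ with $e(\beta_{i\ell})=\sigma_{i\ell}$, and define the disjoint sets
$$\mathcal B_{i\ell}=\{\theta:\ |\theta_1-\ell/3|_{\mathbb T}\le\delta,\ \theta_2\in I_i',\ |\theta_3-\beta_{i\ell}|_{\mathbb T}\le\delta,\ \theta_4\in J'_{j(i,\ell)}\}.$$

5. *Data.* Put $t_{i1}=t_i$ and $t_{i2}=t_{i3}=0$. Let $G=-t_{i\ell}$ on $\mathcal B_{i\ell}$ and $G=4$ elsewhere. Set
$$\bar x_p=29\,G(\theta(p)),\qquad b=A\bar x.$$

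The image $\bar x$ has gray level 116 except at a few dark pixels, some of which may be negative. To become feasible without spoiling the fit, it must be corrected by waves that the blur almost annihilates. By (4), the relevant waves have the form

$$W(\theta)=\operatorname{Re}\big[e(\theta_1)F(\theta_2)+e(\theta_3)Y(\theta_4)\big]. \tag{5}$$

The value of $\operatorname{Re}Y$ on $J_j$ represents $y_j$. Nonnegativity on the three boxes of row $i$ gives three inequalities. Their sum is row $i$ of (3), because the cube roots of unity sum to zero and $F$ cancels. The arc $J_N$ fills almost the whole circle, so $y_N$ is displayed over almost the whole image.

The next section establishes three facts. Step 2 can be carried out. Each strict solution yields a feasible image that fits the data. Each feasible image that fits the data yields an approximate solution.

## 4. Analysis of the construction

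Assumption 2.1 is in force in this section. Let $d$ be the number of nonzero weights. We write $\operatorname{av}$ for the average over all pixels, $\langle x,x'\rangle=x^Tx'/n$, and $\mathbf 1$ for the image of ones.

**Lemma 4.1.** *There are an analytic arc $\Gamma$ of zeros of $\hat a$, an integer $r\ge1$, and two interior points $\xi,\xi'$ of $\Gamma$ with nonparallel tangents, such that*

$$c\operatorname{dist}(\zeta,\Gamma)^r\le|\hat a(\zeta)|\le C\operatorname{dist}(\zeta,\Gamma)^r \tag{6}$$

*for $\zeta$ near $\xi$ or $\xi'$, and*

$$|\hat a(k\xi+k'\xi')|\ge c\,(1+|k|+|k'|)^{-3d} \tag{7}$$

*for all integers $k,k'$ with $|k|+|k'|\ne1$.*

**Proof.** Let $\alpha:S\to\mathbb R^2$ parametrize the arc of Assumption 2.1. Since the arc is not straight, we can shrink $S$ to a compact interval on which α is injective, distinct points have nonparallel tangents, and the $d$ numbers $v\cdot\alpha'(s)$ with $a_v\neq0$ are distinct for every $s$.

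For an integer $k\ne0$ and $\zeta\in\mathbb R^2$, put $\psi(s)=\hat a(k\alpha(s)+\zeta)$. Uniformly in $s$ and $\zeta$, for $0\le j\le d$,

$$k^{-j}\psi^{(j)}(s)=\sum_v\big(2\pi\mathrm i\,v\cdot\alpha'(s)\big)^j a_v\,e\big(v\cdot(k\alpha(s)+\zeta)\big)+O(1/|k|).$$

The Vandermonde matrix formed by $j=0,\dots,d-1$ has a uniformly bounded inverse. Hence there are $k_0,c_0>0$ such that $\max_{j<d}|k^{-j}\psi^{(j)}(s)|\ge2c_0$ whenever $|k|\ge k_0$. Each function in this maximum is $C|k|$-Lipschitz. So $S$ splits into $O(|k|)$ intervals, on each of which $|\psi^{(j)}|\ge c_0|k|^j$ for one $j<d$.

We use the standard sublevel estimate [17]: if a smooth real function satisfies $|\psi^{(j)}|\ge\beta$ on an interval, with $j\ge1$, then $\{|\psi|\le\epsilon\}$ has measure at most $C_j(\epsilon/\beta)^{1/j}$ there. Intervals with $j=0$ contribute nothing when $\epsilon<c_0$. Summing over the intervals gives

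$$\operatorname{meas}\{s:|\hat a(k\alpha(s)+\zeta)|\le\epsilon\}\le C\epsilon^{1/d},\qquad |k|\ge k_0. \tag{8}$$

In particular, there is a largest integer $k_*\ge1$ with $\hat a(k_*\alpha)\equiv0$. Replace α by $k_*\alpha$ and call its image Γ. Then (8) remains valid, and $\hat a(k\alpha)\not\equiv0$ for $|k|\ge2$.

If $|k|+|k'|\ne1$, the analytic function $(s,s')\mapsto\hat a(k\alpha(s)+k'\alpha(s'))$ is not identically zero. For $kk'=0$ this follows from the preceding paragraph and $\hat a(0)=1$. For $kk'\ne0$ its argument covers an open set. Hence none of these functions vanishes at almost every $(s,s')$.

When $\max\{|k|,|k'|\}\ge k_0$, (8) and Fubini's theorem show that the set where the function has modulus at most $(|k|+|k'|)^{-3d}$ has measure $O((|k|+|k'|)^{-3})$. These measures are summable. By the Borel–Cantelli lemma, (7) holds with $\xi=\alpha(s)$ and $\xi'=\alpha(s')$ for almost every $(s,s')$, with $c$ depending on the pair.

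Finally, let $t$ be the signed distance to Γ. In the coordinates $(s,t)$ we have $\hat a=t^ru(s,t)$, where $u$ is analytic and $u(\cdot,0)\not\equiv0$. This gives (6) at almost every point of Γ. We fix one pair $s\ne s'$ with all these properties. □

**Lemma 4.2.** *There is an integer $\nu\ge8$ such that Step 2 is possible for all large $K$. It can be performed by uniform circuits of size $K^{O(1)}$ and depth $(\log K)^{O(1)}$.*

**Proof.** Let $\tau,\tau'$ be unit tangents to Γ at $\xi,\xi'$. Put

$$\rho=K^{-3d-11},\qquad \mu=K^{-8}\rho^r,\qquad \Xi=(\xi,\rho\tau,\xi',\rho\tau').$$

Thus $\nu=8+r(3d+11)$. Let $\|k\|_\infty\le K$.

If $|k_1|+|k_3|\ne1$, then (7) gives $|\hat a(\Xi k)|\ge cK^{-3d}-CK\rho\ge\rho^r$.

Otherwise, by evenness and the symmetry between the two points, we may assume $k_1=1$ and $k_3=0$. Then $\Xi k=\xi+\rho(k_2\tau+k_4\tau')$.

- If $k_4=0$, so that $k\in\mathcal R$, this point is within $C(K\rho)^2$ of Γ. By (6), $|\hat a(\Xi k)|\le C\rho^r(K^2\rho)^r\le C\mu/K$.
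- If $k_4\ne0$, its distance from Γ is at least $c\rho-C(K\rho)^2$. By (6), $|\hat a(\Xi k)|\ge c\rho^r$.

So the values are $O(\mu/K)$ on $\mathcal R$ and at least $cK^8\mu$ off $\mathcal R$. Rounding Ξ to multiples of $K^{-\nu-2}$ changes them by $O(\mu/K)$. Hence (4) holds with a factor of order $K$ to spare.

Since $\hat a$ is periodic, there are only $K^{O(1)}$ candidates for Ξ. Evaluate all the numbers $|\hat a(\Xi k)|$ in parallel, to within $\mu/4$. Take the first candidate whose computed values are at most $\mu/2$ on $\mathcal R$ and at least $2K^7\mu$ off $\mathcal R$. □

To pass between pixels and phases we use the classical Bochner–Fejér averaging. The Fejér kernel $\Phi(t)=\sum_{|l|<K}(1-|l|/K)e(lt)$ is nonnegative, has integral one, and satisfies

$$\Phi(t)\le\frac1{4K\delta^2}=\frac\delta4\qquad\text{for }|t|_{\mathbb T}\ge\delta. \tag{9}$$

**Lemma 4.3.** *We have $\operatorname{rms}(\varphi)^2=1/2+O(\mu)$. For all $\theta\in\mathbb T^4$ and $E\subseteq\{1,2,3,4\}$,*

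$$\operatorname{av}\prod_{i\in E}\Phi(\theta_i-\theta_i(p))=1+O(1/K).$$

**Proof.** Let $0<\|k\|_\infty<K$. There is $k'\in\mathcal R$ with $\|k'\|_\infty=1$ and $k+k'\notin\mathcal R$. Indeed, take $k'=(0,0,1,0)$ if $k=(0,k_2,0,0)$, and otherwise take $k'=(\pm1,0,0,0)$ with $k_1k_1'\ge0$.

By (4), $|\hat a(\Xi k+\Xi k')-\hat a(\Xi k')|\ge(K^7-1)\mu$. As $\hat a$ is periodic and Lipschitz, some coordinate of $\Xi k$ is at distance at least μ from $\mathbb Z$. Summing a geometric series gives

$$|\operatorname{av}e(k\cdot\theta(p))|\le1/(2m\mu)\le\mu.$$

Both claims follow by expanding in Fourier series, since $K^4\mu\le1/K$. □

We next turn a solution of (3) into an image.

**Lemma 4.4.** *We have $\operatorname{rms}(\bar x-116\cdot\mathbf 1)\le CN^{-1/2}$. If $y$ is a strict solution, there is a feasible image $x^{\rm true}$ with*

$$\operatorname{rms}(Ax^{\rm true}-b)\le C\lambda/K,\qquad \operatorname{rms}(x^{\rm true}-\bar x-29y_N\varphi)\le CN^{-1/2}.$$

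**Proof.** Put $u_{i\ell}=\sigma_{i\ell}y_{j(i,\ell)}-t_{i\ell}$ and $f_i=-\frac23\sum_\ell u_{i\ell}\,e(-\ell/3)$. For each $\ell$,

$$\operatorname{Re}\big(f_i\,e(\ell/3)\big)+u_{i\ell}=\tfrac13(u_{i1}+u_{i2}+u_{i3})\ge\frac1{3N}. \tag{10}$$

A combination of the cube roots of unity with coefficients in $[-1,1]$ has modulus at most 2. Hence $|f_i|\le\frac23(2\cdot\frac54+1)=\frac73$.

Define $W$ by (5) with

$$F=\Phi*\sum_if_i1_{I_i},\qquad Y=\Phi*\sum_jy_j1_{J_j}.$$

Set $w_p=W(\theta(p))$ and $x^{\rm true}=\bar x+29w$. We have $|W|\le\frac73+\frac54<4$. By (9), $F=f_i+O(\delta)$ on $I_i'$ and $Y=y_j+O(\delta)$ on $J_j'$. So (10) gives $G+W\ge1/(3N)-C\delta>0$ on every box. Thus $0\le G+W\le8$ everywhere, and $0\le x^{\rm true}\le232$.

The polynomial $W$ has $O(K)$ bounded coefficients, all with indices in $\mathcal R$. By (4),

$$\operatorname{rms}(Aw)\le C(K\mu+m^{-1/2})\le C\lambda/K.$$

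Finally, let $Q=\Phi*1_{[0,6/N]}$, so that $0\le Q\le1$. Then $|F|\le CQ$ and $|Y-y_N|\le CQ$. Also $|G(\theta)-4|\le CQ(\theta_2)$, because $Q\ge1/2$ on each $I_i'$. Lemma 4.3 gives $\operatorname{av}Q(\theta_i(p))^2\le\operatorname{av}Q(\theta_i(p))\le12/N$, and the two remaining estimates follow. □

The converse must hold for arbitrary images, which need not be functions of the phase.

**Lemma 4.5.** *Fix $C_0$. If $x$ is feasible and $\operatorname{rms}(Ax-b)\le C_0\lambda$, then (3) has an approximate solution $\tilde y$ with*

$$\langle x-\bar x,\varphi\rangle=\tfrac{29}2\,\tilde y_N+O(1/N).$$

*The constants and the required size of $N$ depend on $C_0$.*

**Proof.** Let $z=(x-\bar x)/29$, so that $\|z\|_\infty\le10$ and $\operatorname{rms}(Az)\le C\lambda$. Put $\hat z_k=\operatorname{av}[z_p\,e(-k\cdot\theta(p))]$. Pairing $Az$ with this wave and using the symmetry of $A$ gives

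$$|\hat a(\Xi k)\,\hat z_k|\le C(\lambda+1/m).$$

By (4), $|\hat z_k|\le CK^{-5}$ for $k\notin\mathcal R$ with $\|k\|_\infty<K$. Consider the real trigonometric polynomial

$$Z(\theta)=\operatorname{av}\Big[z_p\prod_{i=1}^4\Phi(\theta_i-\theta_i(p))\Big].$$

It has $O(K^4)$ coefficients, each of modulus at most the corresponding $|\hat z_k|$. Keeping those with $k\in\mathcal R$, we obtain, uniformly in θ,

$$Z(\theta)=\operatorname{Re}\big[e(\theta_1)\tilde F(\theta_2)+e(\theta_3)\tilde Y(\theta_4)\big]+O(1/K), \tag{11}$$

where $\int_{\mathbb T}\operatorname{Re}\tilde Y=2(1-1/K)\langle z,\varphi\rangle$.

Lemma 4.3 shows that $Z$ is bounded. Averaging (11) over $\theta_1\in\{0,1/2\}$ at $\theta_3=0$ shows that $\operatorname{Re}\tilde Y$ is bounded too. Let $\tilde y_j$ be the mean of $\operatorname{Re}\tilde Y$ over $J_j''$. Since $J_N''$ has length at least $1-6/N$, we get $\tilde y_N=2\langle z,\varphi\rangle+O(1/N)$.

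Now let $s_i$ be the midpoint of $I_i$, and take $\theta=(\ell/3,s_i,\beta_{i\ell},t)$ with $t\in J''_{j(i,\ell)}$. The cube of half-width δ about θ lies in $\mathcal B_{i\ell}$. For pixels whose phase is in this cube, $x_p\ge0$ means $z_p\ge t_{i\ell}$. The weights that define $Z(\theta)$ are nonnegative and have total $1+O(1/K)$. By (9) and Lemma 4.3, the pixels outside the cube have total weight at most $2\delta$. Hence $Z(\theta)\ge t_{i\ell}-C\delta$.

Using (11) and averaging over $t$, we find

$$\operatorname{Re}\big(e(\ell/3)\tilde F(s_i)\big)+\sigma_{i\ell}\,\tilde y_{j(i,\ell)}\ge t_{i\ell}-C\delta.$$

Summing over $\ell$ eliminates $\tilde F$ and gives row $i$ of (3), with error at most $3C\delta\le1/N$. □

It remains to express a computation in the form (3). Given a language $\mathcal L$ and a word ω, let $\chi=1$ if $\omega\in\mathcal L$ and $\chi=-1$ otherwise. All limits below are taken as the length $|\omega|$ tends to infinity.

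**Lemma 4.6.** *Let $\mathcal L\in\mathsf P$. From ω one can compute in $\mathsf{NC}$ a system (3) with $N\ge|\omega|$ and the following properties. For long ω it has a strict solution with $y_N=\chi+o(1)$. Every approximate solution satisfies $\chi\tilde y_N\ge1-o(1)$.*

**Proof.** By [12], every language in $\mathsf P$ has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. After sequential repetition, the best acceptance probability is $1-o(1)$ on the language and $o(1)$ off it. Take such verifiers for $\mathcal L$ and its complement, labeled $+$ and $-$. Equip them with clocks and a common polynomial time bound $T\ge|\omega|$.

There are polynomially many configurations κ. Each either halts, or has two successors $\kappa',\kappa''$ selected by a coin or by a bit from the prover. Let $\pi_\kappa$ be the best acceptance probability from κ. It is 0 or 1 at a halting configuration. As the coins are public, it is the mean of the two successor values at a coin and their maximum at a prover's move.

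Introduce unknowns $V_\kappa,U_\kappa,D_+,D_-$ and a last unknown $y_N$. Writing $\kappa_\pm$ for the initial configurations, impose

$$\begin{aligned}
2U_\kappa-V_\kappa&\ge0&&\text{for every }\kappa,\\
V_\kappa+V_\kappa-V_\kappa&\ge\pi_\kappa&&\text{at a halting configuration},\\
V_\kappa-U_{\kappa'}-U_{\kappa''}&\ge0&&\text{at a coin},\\
V_\kappa-2U_{\kappa'}\ge0,\quad V_\kappa-2U_{\kappa''}&\ge0&&\text{at a prover's move},\\
D_\pm-V_{\kappa_\pm}-U_{\kappa_\pm}\ge-1,\quad \pm y_N-2D_\pm&\ge0.
\end{aligned}$$

Each row has the form (3). Repeat rows and add unused unknowns until both numbers equal some polynomially bounded $N\ge T^2$. The rows depend only on single moves of the verifiers, so they are computable in $\mathsf{NC}$.

If κ has clock value τ, set

$$V_\kappa=\pi_\kappa+\frac{4(T+1-\tau)}N,\qquad U_\kappa=\frac{V_\kappa}2+\frac1N.$$

Set $D_\pm=V_{\kappa_\pm}+U_{\kappa_\pm}-1+1/N$ and $y_N=\chi(2D_\chi+1/N)$, and let the unused unknowns be zero. Then $D_\chi=\frac12+o(1)$ and $D_{-\chi}=-1+o(1)$. Substitution shows that this is a strict solution, with $y_N=\chi+o(1)$.

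For an approximate solution, backward induction on the clock gives $\tilde V_\kappa\ge\pi_\kappa-2(T+1-\tau)/N$. The first and last lines of the system then yield

$$\chi\tilde y_N\ge3\pi_{\kappa_\chi}-2-O(T/N)=1-o(1).\qquad\square$$

We can now show that the restored image is a grating whose sign is the outcome of the computation.

**Theorem 4.1.** *Fix a blur satisfying Assumption 2.1, a language $\mathcal L\in\mathsf P$ and $\gamma>0$. From each sufficiently long word ω one can compute in $\mathsf{NC}$ a rational instance of (1) with $n^{-\gamma}\le\lambda\le1$, and a rational frequency $\xi_3$, such that the following holds. Let $\varphi_p=\cos(2\pi\xi_3\cdot p)$. Then $\lambda\to0$, $\operatorname{rms}(\varphi)\to1/\sqrt2$, and there is a feasible image $x^{\rm true}$ with*

1. $\operatorname{rms}(b-Ax^{\rm true})=o(\lambda)$;
2. $\operatorname{rms}(x^{\rm true}-116\cdot\mathbf 1-29\chi\varphi)\to0$;
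3. $\operatorname{rms}(x^*-x^{\rm true})\to0$;
4. $\operatorname{rms}(x^{\rm proj}-116\cdot\mathbf 1)\to0$.

**Proof.** Apply Construction 3.1 to the system of Lemma 4.6, with $m=\mu^{-\max\{2,\lceil1/\gamma\rceil\}}$. Then $n$ is polynomial in $|\omega|$ and $n^{-\gamma}\le\mu\le\lambda$. Step 2 is in $\mathsf{NC}$ by Lemma 4.2. Each $\bar x_p$ is then found by comparing rational numbers of $O(\log N)$ bits. Lemmas 4.3 and 4.4 give the limit of $\operatorname{rms}(\varphi)$ and claims 1 and 2.

From $q(x^*)\le q(x^{\rm true})$ we get

$$\operatorname{rms}(Ax^*-b)^2+\lambda^2\operatorname{rms}(Bx^*)^2\le\lambda^2\big(\operatorname{rms}(Bx^{\rm true})^2+CK^{-2}\big). \tag{12}$$

The right side is $O(\lambda^2)$, so Lemma 4.5 applies to $x^*$. Put $h=x^*-x^{\rm true}$. Lemmas 4.4–4.6 give

$$\chi\langle h,\varphi\rangle=\tfrac{29}2\,\chi(\tilde y_N-y_N)+o(1)\ge-o(1).$$

By claim 2 and $B\mathbf 1=0$, the image $B^TBx^{\rm true}$ differs from $29\chi\Lambda(\xi_3)\varphi$ by $o(1)$ in rms. Since $h$ is bounded and $0\le\Lambda\le8$, (12) yields

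$$\begin{aligned}\operatorname{rms}(Bh)^2&=\operatorname{rms}(Bx^*)^2-\operatorname{rms}(Bx^{\rm true})^2-2\langle B^TBx^{\rm true},h\rangle\\&\le-58\,\Lambda(\xi_3)\,\chi\langle h,\varphi\rangle+o(1)\le o(1).\end{aligned}$$

Also $\operatorname{rms}(Ah)=O(\lambda)$, so (2) proves claim 3.

The unconstrained minimizer is $(A^TA+\lambda^2B^TB)^{-1}A^TA\,\bar x$. The matrix in this formula fixes $\mathbf 1$, and the cosine transform shows that its norm is at most one. Projection onto the box is nonexpansive. Thus claim 4 follows from the first estimate of Lemma 4.4. □

## 5. Limits of globalization strategies

Theorem 4.1 restricts every way of reaching the region where the local results of [1] apply.

**Theorem 5.1.** *Fix a blur satisfying Assumption 2.1 and $\gamma>0$, and suppose that $\mathsf P\ne\mathsf{NC}$. Then no parallel method performs either of the following tasks in polylogarithmically many iterations on all rational instances of (1) with $n^{-\gamma}\le\lambda\le1$:*

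*(a) find an image $x$ with $\operatorname{rms}(x-x^*)\le20$;*

*(b) find the sets $\{p:x_p^*=0\}$ and $\{p:x_p^*=255\}$.*

*Nor does such a method achieve $\operatorname{rms}(x-x^{\rm true})\le20$ on all the instances that Theorem 4.1 produces from a P-complete language.*

**Proof.** A parallel method with polylogarithmically many iterations is an $\mathsf{NC}$ algorithm. Take $\mathcal L$ to be P-complete in Theorem 4.1. If $x$ is within 20 of $x^*$ or of $x^{\rm true}$ in rms, then claims 2 and 3 give

$$\chi\langle x-116\cdot\mathbf 1,\varphi\rangle\ge\frac{29}2-\frac{20}{\sqrt2}-o(1)>\frac13$$

for long ω. Approximating this inner product to within $1/4$ decides $\mathcal L$ in $\mathsf{NC}$, a contradiction. Given the sets in (b), one reduced linear system yields $x^*$, so (b) would solve (a). □

The hypothesis $\mathsf P\ne\mathsf{NC}$ cannot be removed. Convex quadratic programs are solvable in polynomial time [18], so $\mathsf P=\mathsf{NC}$ would put the computation of $x^*$ in $\mathsf{NC}$. Under the hypothesis, the bound $O(\lambda^{-2})$ of Section 2 cannot be replaced by any power of $\log(n/\lambda)$, even with exact Newton steps.

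Part (a) also holds for every minimizer when $\|Bx\|^2$ is replaced by the total variation, or by any continuous penalty with values in $[0,Cn]$ on the box. Indeed, comparison with $x^{\rm true}$ still gives $\operatorname{rms}(Ax^*-b)=O(\lambda)$. Lemmas 4.4–4.6 then give $\chi\langle x^*-116\cdot\mathbf 1,\varphi\rangle\ge29/2-o(1)$, which is all that the proof of (a) needs.

## 6. Out-of-focus blurs

The uniform out-of-focus blur of radius $R$ has equal weights on the points $v\in\mathbb Z^2$ with $\|v\|\le R$.

**Proposition 6.1.** *For every integer $R\ge1$, this blur satisfies Assumption 2.1.*

**Proof.** Since $a_{(0,0)}=a_{(1,0)}$, the function $\hat a(\xi)(1-\cos2\pi\xi^{(1)})$ has integral zero over $\mathbb T^2$. Hence $\hat a$ changes sign. Its zero set is a real analytic set that separates the plane, so it contains a regular analytic arc. If that arc were straight, $\hat a$ would vanish on a whole line $\zeta+\mathbb R\eta$.

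Suppose this happens, and group the terms of $\hat a(\zeta+t\eta)$ by the value of $v\cdot\eta$. On every line orthogonal to η, the sum of $e(\zeta\cdot v)$ over the lattice points of the disc must vanish. The line through the origin therefore contains a primitive lattice vector $g$ with $k=\lfloor R/\|g\|\rfloor\ge1$, and it carries $2k+1$ points.

All these sums are geometric with ratio $e(\zeta\cdot g)$. This ratio must be a root of unity of order at least 2, and the order divides the number of points on every line. It suffices to find a line whose count is coprime to $2k+1$.

If $\|g\|^2=1$, a tangent to the disc carries one point. If $\|g\|^2=2$, the lattice line next to the central one carries $2k$ or $2k+2$ points.

Otherwise $\|g\|^2\ge5$. The $j$th lattice line cuts a chord whose length $L_j$, in units of $\|g\|$, satisfies

$$L_j^2=L_0^2-4j^2/\|g\|^4,\qquad 2k\le L_0<2k+2.$$

The real $j>0$ with $2k-1<L_j<2k$ form an interval of length at least

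$$\frac{\|g\|^2}2\cdot\frac{4k-1}{\sqrt{8k+4}+\sqrt{12k+3}}\ge\frac52\cdot\frac3{\sqrt{12}+\sqrt{15}}>1.$$

This interval contains an integer. The corresponding line carries $2k-1$ or $2k$ points, and both numbers are coprime to $2k+1$. □

For $R=3$, the radius used in [1], the hard data are ordinary 8-bit images. There are 29 weights equal to $1/29$, so each $b_p$ is an integer not exceeding 116.

To see that $b_p\ge0$, note that $29\hat a$ is an odd integer on $\frac12\mathbb Z^2$. By (4), $\xi_3$ therefore stays a fixed distance from $\frac12\mathbb Z^2$. Pixels with $\bar x_p\ne116$ have $\theta_3(p)$ within δ of $\frac12\mathbb Z$, so along one of the two axes no two of them are adjacent. Any five consecutive pixels in that direction then include two of level 116, also after reflection at the border. The support of the blur contains a $5\times5$ square, so $b_p\ge4\cdot10-19>0$.

On these images the rms error of $x^{\rm proj}$ tends to $29/\sqrt2$, which is about 21.9 dB, while that of $x^*$ tends to zero. So the gain from enforcing the constraints, a few decibels in [1], is unbounded. By Theorem 5.1, unless $\mathsf P=\mathsf{NC}$, no parallel method with polylogarithmically many iterations gains even 0.3 dB on all the instances that arise from a P-complete language.

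## 7. Conclusion

For a fixed blur with a curved arc of spectral zeros and $\lambda$ allowed down to $n^{-\gamma}$, any polynomial-time computation can be encoded in the observed image of (1). Unless $\mathsf P=\mathsf{NC}$, the local identification and convergence results of [1] therefore cannot be completed by a polylogarithmic global iteration bound, for that method or any other parallel one.

This is a worst-case, asymptotic statement. Our reduction has a large polynomial overhead, and it says nothing about fixed λ or typical photographs. We leave open the blurs whose zeros are isolated or lie on straight lines, and the best power of $1/\lambda$ that Newton-type methods can achieve.
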